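\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}

\begin{document}

\title[The Reach of Swarm-Based Gradient Descent]{The Reach of Swarm-Based Gradient Descent:\\ The Cost of a Remote Minimizer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Swarm-Based Gradient Descent (SBGD) is observed to find minimizers far from its initial swarm. We determine what this costs as the distance $B$ grows, with the line search parameters held fixed. For the one-dimensional Ackley benchmark, with the parameters of Lu, Tadmor and Zengino\u{g}lu, the threshold is $N=e^{(\kappa+o(1))B}$ agents, where $\kappa\approx0.3089$ is explicit. No communication protocol that acts by lowering the descent parameter of the line search can improve this exponent, even if it knows the loss. SBGD attains it when run without tolerance cut-offs. So do non-communicating agents with descent parameter zero, whereas a fixed positive parameter gives bounded reach. The mechanism is a resonance between the step and the period of the landscape. In narrow windows of the initial step size the resonance is stable, and $O(B)$ agents suffice along an arithmetic progression of distances. In every dimension, we prove an exponential lower bound for SBGD when the far field is a generic periodic function satisfying two explicit instability conditions.
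\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

\noindent
The Swarm-Based Gradient Descent (SBGD) method of Lu, Tadmor and Zengino\u{g}lu \cite{LTZ} moves $N$ agents along the gradients of a loss $F$. Each agent selects its step by backtracking, and the agents communicate by passing mass to the lowest one. Less descent is demanded of a light agent, so its steps may be long.

The most striking experiments in \cite{LTZ} concern remote minimizers. On the one-dimensional Ackley function, with the minimizer at distance $B=25$ from the center of the initial swarm, $30$ communicating agents succeed in $98.5\%$ of the runs and $30$ independent agents in none. The accompanying convergence theory is local, and gives no bound on the region that the swarm visits.

\medskip\noindent
In this work we determine how far that advantage extends. For the same benchmark and the same line search parameters, the number of agents needed as $B\to\infty$ is
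\begin{equation}\label{eq:main}
N=\Lambda^{(1+o(1))B/9},\qquad \Lambda\approx16.127 .
\end{equation}
Thus $N$ agents reach a distance of about $3.24\ln N$. The lower bound holds for \emph{every} rule that assigns the agents descent parameters in the range used by SBGD, including rules that know the loss. The upper bound is attained by SBGD without its tolerance cut-offs. It is also attained with no communication, by agents that accept any step which does not go uphill. Independent agents with a fixed positive descent parameter, the baseline in \cite{LTZ}, fail for all large $B$, however many there are. These statements form Theorem \ref{thm:main}.

The numbers $9$ and $\Lambda$ are the length and the multiplier of a step that jumps a whole number of periods. For special initial step sizes such a jump is stable, and the cost falls from exponential to linear along an arithmetic progression of distances (Theorem \ref{thm:res}). In any dimension, SBGD needs exponentially many agents on a generic periodic far field, provided its resonant jumps and its saddles are unstable in a sense made precise in Theorem \ref{thm:multi}.

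\medskip\noindent
We mention related work. SBGD has been extended to random descent directions \cite{TZ}, inertial dynamics \cite{GW} and mass-dependent annealing \cite{DGLT}. The last of these proves global convergence with the help of Brownian noise, and shows that independent gradient flows fail when started outside the global basin. We know of no earlier bound, upper or lower, that relates the size of an SBGD swarm to the distance it covers. Chaos in large-step gradient descent on rippled losses was studied in \cite{KT}, without a line search. Jumps by whole periods are the \emph{accelerator modes} of Hamiltonian dynamics \cite{Ch}, and their stability windows are well known for the climbing sine map \cite{GN,SFK,KK}. We borrow from the theory of deterministic diffusion \cite{Art} the device of weighting a step by the exponential of its displacement divided by its multiplier. The new difficulty is that the step size is chosen by an arbitrary protocol.

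\medskip\noindent
Section \ref{sec:alg} describes the method and the mechanism of travel, and Section \ref{sec:outlook} discusses the scope of the results. Section \ref{sec:far} collects estimates that hold far from the minimizer. Sections \ref{sec:1D} and \ref{sec:multi} treat one- and multi-dimensional problems.

\section{The SBGD algorithm and its reach}\label{sec:alg}

Our setting has three components.

\smallskip\noindent
$\bullet$ {\bf Landscape and agents}. The loss is $F=P+W$ on $\R^d$. The \emph{ripple} $P$ is smooth and $\Z^d$-periodic, with nondegenerate critical points. The \emph{funnel} $W$ is continuous, smooth away from the origin, and tends to zero at infinity with all its derivatives. An agent that lands exactly at the origin stays there. The $N$ initial positions are independent and uniform in $x_B+[-3,3]^d$, where $|x_B|=B$.

Up to a change of origin, a reflection and an additive constant, the Ackley benchmark of \cite[\S6]{LTZ} is
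\begin{equation}\label{eq:ackley}
d=1,\qquad P(x)=-e^{\cos2\pi x},\qquad W(x)=-20e^{-|x|/5},\qquad x_B=B .
\end{equation}
Here a run \emph{succeeds} if some agent enters $[-\frac14,\frac14]$, the target used in \cite{LTZ}. This interval equals $\{F\le F(\frac14)\}$, because $W(\frac34)-W(\frac14)>e-1$. Hence the best agent remains in it afterwards.

\smallskip\noindent
$\bullet$ {\bf Time step}. Fix $h_0>0$ and $\gamma,\lambda\in(0,1)$. Put $h_j=h_0\gamma^j$ and $T_jx=x-h_j\nabla F(x)$. Given a \emph{descent parameter} $\sigma\in[0,\lambda]$, backtracking \cite{Arm} moves $x$ to $T_jx$ for the first $j\ge0$ such that
\begin{equation}\label{eq:test}
F(T_jx)\le F(x)-\sigma h_j|\nabla F(x)|^2 .
\end{equation}
A \emph{path} is a sequence of such steps with arbitrary parameters $\sigma_n\in[0,\lambda]$.

\smallskip\noindent
$\bullet$ {\bf Communication}. In SBGD$_{pq}$, where $p,q>0$, the initial masses are $m_i^0=1/N$. At time $n$, agent $i$ gives the fraction $(\eta_i^n)^p$ of its mass to the lowest agent. It then steps with parameter $\sigma_i^n$, where
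\begin{equation}\label{eq:sbgd}
\eta_i^n=\frac{F(x_i^n)-F^n_{\min}}{F^n_{\max}-F^n_{\min}+\epsilon},\qquad
\sigma_i^n=\lambda\Big(\frac{m_i^{n+1}}{\max_l m_l^{n+1}}\Big)^q .
\end{equation}
Here $\epsilon\ge0$ is fixed, $0/0=0$, and agents of zero mass are removed. The choice $\epsilon=0$ removes the highest agent at each iteration, while $\epsilon>0$ lets all agents survive. As in the analysis of \cite[\S5]{LTZ}, SBGD$_{pq}$ means this iteration with no tolerance cut-offs. The default is $p=q=1$.

More generally, a \emph{protocol} is any rule that chooses the $\sigma_i^n\in[0,\lambda]$ and may remove agents or stop the run. It may be random, and it may depend on $F$ and on all initial positions. The non-communicating protocol $\sigma_i^n\equiv\sigma$ is denoted GD$_\sigma$. The method GD(BT) of \cite{LTZ} is GD$_\lambda$.

\subsection{Why light agents can travel}
Far from the origin $F$ is almost periodic, so an agent has only a bounded amount of height to spend. To go far, it must take many steps that cost almost nothing. We call $(z,j)$ a \emph{mode} of $P$ if
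\[
h_j\nabla P(z)\in\Z^d\setminus\{0\}.
\]
Such a step lands on a translate of $z$, at the same height, and can be repeated. The mode is \emph{unstable} if $I-h_jD^2P(z)$ has an eigenvalue of modulus greater than $1$.

For \eqref{eq:ackley}, the equation $P'=9$ has two roots in $(0,\frac12)$, namely $\zeta_-\approx0.12437$ and $\zeta_+\approx0.16484$. Both give modes when $h_0=1$. Define
\begin{equation}\label{eq:kappa}
\Lambda:=1-P''(\zeta_+)\approx16.127,\qquad \kappa:=\tfrac19\ln\Lambda\approx0.3089 .
\end{equation}
Heuristically, a light agent that starts within $\Lambda^{-n}$ of the right point makes $n$ jumps of length $9$, which suggests \eqref{eq:main}. The main task is to show that no combination of the available step sizes does better.

\section{A general outlook}\label{sec:outlook}

\paragraph{$\cdot$ \bf The role of communication}
On the benchmark, SBGD has unbounded reach and GD(BT) does not. This confirms the observation of \cite{LTZ}. On the exponential scale, however, the whole gain comes from making the descent parameter small. Redesigning the mass transfer or the elimination policy cannot lower $\kappa$.

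\smallskip
\paragraph{$\cdot$ \bf What is held fixed}
Our results are asymptotic in $B$, with $h_0$, $\gamma$ and the width of the initial swarm fixed. They do not predict success rates at $B=25$. They do show where an improvement must be sought. For instance, $O(B)$ agents spread over an interval of length $4B$ already hit the target with probability close to one.

\smallskip
\paragraph{$\cdot$ \bf What remains open}
For $d\ge2$ we treat SBGD rather than all protocols, and we do not identify the exponent. Theorem \ref{thm:multi} covers generic small perturbations of the multi-dimensional Ackley ripple. It does not cover that highly symmetric ripple itself.

\section{Far-field analysis}\label{sec:far}

Positive constants $c,C$ may change from line to line, and never depend on $B$ or $N$.

Cutting off $W$ inside a large ball produces a smooth loss $G$ with
\begin{equation}\label{eq:G}
\|G-P\|_{C^s(\R^d)}\le\delta ,
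\end{equation}
for any prescribed $s\ge3$ and $\delta>0$. Trial steps for $G$ have bounded length. Hence paths and swarms for $F$ and for $G$ coincide until they enter a fixed ball. \emph{To reach a fixed bounded set under $F$, some agent must therefore travel a distance $B-C$ under $G$.} When working with $G$, we form $T_j$ with $G$ in place of $F$.

\begin{lemma}\label{lem:far}
There are $J$ and $\rho_0>0$ such that the following hold for $G$ when $\delta$ is small.
\begin{enumerate}
\item[(a)] Paths use only indices $j\le J$. Any $J$ with $h_J\|D^2P\|_\infty<2(1-\lambda)$ will do.
\item[(b)] A path that comes within $\rho_0$ of a local minimum of $P$ stays within $\frac12$ of it.
\item[(c)] A path with constant parameter $\sigma>0$ travels at most $C(\sigma)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from Taylor's formula, as in \cite[Lemma 5.1]{LTZ}.

For (b), take a ball of radius at most $\frac12$ about the minimum $z$ on which $P\ge P(z)+c|x-z|^2$. For small $\rho_1$ and $\delta$, a step from $\{|x-z|\le\rho_1\}$ lands in that ball. If $C\rho_0^2+2\delta<c\rho_1^2$, the monotonicity of $G$ forces it to land in $\{|x-z|\le\rho_1\}$ again.

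For (c), choose $\tau$ so small that $\{|\nabla G|<\tau\}$ lies in small balls about the critical points of $P$, at mutual distances greater than $h_0\tau$. Consecutive steps from this set start in the same ball. Every other step lowers $G$ by at least $\sigma h_J\tau^2$, so there are boundedly many of them.
\end{proof}

We call a path as in (b) \emph{trapped}. Stopping paths when they are trapped changes the distance traveled by at most $1$.

The next lemma shows that in a large swarm all agents except the past leaders are light.

\begin{lemma}\label{lem:mass}
Fix $\beta>0$. Run SBGD$_{pq}$ on $F$ with $B$ large, or on $G$ with $\delta$ small. Outside an event of probability $Ce^{-cN}$, some initial position satisfies $P\le\min P+\beta$, and the following holds. If agent $i$ is not the lowest agent at any of the times $0,\dots,n$, and $\eta_i\ge\eta_0\ge0$ at those times, then
\begin{equation}\label{eq:light}
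\sigma_i^n\le\Big(\frac{C(n+1)(1-\eta_0^p)^n}{N}\Big)^q .
\end{equation}
\end{lemma}

\begin{proof}
The initial positions are uniform modulo $\Z^d$. Let $\omega=\max P-\min P$; we may assume $\beta\le\omega/4$. By Hoeffding's inequality, outside the stated event some agent has $P\le\min P+\beta$, and a fixed fraction of the agents have $P\ge\min P+\omega/2$. The latter have $\eta_i^0\ge c$, so the first transfer gives the lowest agent a mass of at least $c$.

The total mass of the agents that have been lowest at some time never decreases. Hence $\max_l m_l^{n+1}\ge c/(n+1)$. On the other hand, $m_i^{n+1}\le(1-\eta_0^p)^n/N$.
\end{proof}

\begin{remark}\label{rem:ties}
Suppose the loss has null level sets and each $T_j$ pulls null sets back to null sets. This holds for \eqref{eq:ackley} by piecewise analyticity. Since there are countably many finite sequences of indices, almost surely no two agents ever have the same height. So SBGD removes at most one agent per iteration. If $\epsilon=0$, a single agent is left after $N-1$ iterations, and it follows GD$_\lambda$. By Lemma \ref{lem:far}(c), the swarm then travels at most $CN$ in the far field.
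\end{remark}

\section{Sharp bounds --- one-dimensional problems}\label{sec:1D}

Throughout this section the loss is \eqref{eq:ackley}. Until \S\ref{sec:res} we use the parameters of \cite[\S6]{LTZ},
\begin{equation}\label{eq:par}
h_0=1,\qquad\gamma=0.9,\qquad\lambda=0.2 .
\end{equation}

\subsection{An inventory of steps}
The \emph{level} of $x$ is $\xi=\operatorname{dist}(x,\Z)\in[0,\frac12]$, and $P$ is an increasing function of the level. With $\theta=2\pi\xi$, put
\[
g(\xi)=P'(\xi)=2\pi\sin\theta\,e^{\cos\theta},\qquad r(\xi)=\frac{g'(\xi)}{g(\xi)}=2\pi(\cot\theta-\sin\theta).
\]
On $(0,\frac12)$, both $r$ and $g/\xi$ decrease, and $g$ has a single maximum $g_*\approx9.1642$ at $\xi_*\approx0.14396$. On $(0,\frac14)$, we have $g''<0$ and $\xi r$ decreases. Finally $|g'|\le L:=4\pi^2e\approx107.31$, so Lemma \ref{lem:far}(a) holds with $J=40$.

The decimals in this section are rounded values of these elementary functions, and can be checked on a calculator. We use the following ones repeatedly.
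\[
\begin{array}{c|ccccccccc}
\xi&1/18&0.07&0.1&0.108&\zeta_-&0.133&\zeta_+&0.193&0.4\\ \hline
g&5.500&6.612&8.294&8.590&9&9.114&9&8.355&1.64\\
r&15.11&10.68&4.955&3.85&1.9082&1.021&-1.6807&-3.53&-12.3
\end{array}
\]

For the pure ripple, step $j$ from level $\xi$ has length $\ell_j=h_jg(\xi)$. Its descent per unit step size is
\[
D_j(\xi)=\big(P(\xi)-P(\xi-\ell_j)\big)/h_j .
\]
Call the pair $(\xi,j)$, with $j\le40$, \emph{admissible} if $D_j(\xi)\ge0$ and $D_j(\xi)\ge D_i(\xi)$ for all $i<j$. At $\xi=\frac12$ we admit only $j=0$. The reason for this definition is that
\begin{equation}\label{eq:limit}
\text{as $\delta\to0$, every limit of steps of paths for $G$ is an admissible pair.}
\end{equation}
Indeed, if backtracking selects $j$, the quotients formed with $G$ satisfy $D_j\ge\sigma(G')^2>D_i$ for $i<j$. Near a half-integer $G$ is concave along the whole trial step, so $j=0$ is selected.

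Two kinds of admissible pairs matter. A pair is \emph{neutral} if $D_j(\xi)=0$; by analyticity there are finitely many. A neutral pair has \emph{displacement} $k_j=\lfloor\ell_j\rfloor$ and \emph{multiplier} $\mu_j=|1-h_jg'(\xi)|$. Neutral steps are the only ones that can be repeated many times.

The second kind consists of folds. For each $j\le40$ the \emph{fold} $\varphi_j$ is the unique level with $h_jg'(\varphi_j)=1$. A fold maps a set of length $t$ into one of length about $t^2$. It could therefore halve the exponent, if it delivered agents to a cheap mode.

\begin{lemma}\label{lem:inv}
In {\rm(a)} and {\rm(b)}, the sum is over the neutral steps at a given level $\zeta>0$.
\begin{enumerate}
\item[(a)] If $0\le a<\kappa$, then $\sum_je^{ak_j}/\mu_j<1$.
\item[(b)] If $\zeta\le0.07$, then $\sum_je^{2\kappa k_j}/\mu_j<1$.
\item[(c)] All folds lie above $0.07$. An admissible pair $(\varphi_j,j)$ lands either below $0.07$ or at one level $\xi^\sharp\approx0.08697$. That level is not a fold, and every admissible step from it lands below $0.07$.
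\end{enumerate}
\end{lemma}

\begin{proof}
At $\zeta=\frac12$ we have $k_0=0$ and $\mu_0>15$. So let $0<\zeta<\frac12$, where $\mu_j=|1-\ell_jr|$. Step $j$ descends strictly exactly when the fractional part of $\ell_j$ lies in $(0,2\zeta)$. It preserves the level when that fractional part is $0$ (a \emph{translation}) or $2\zeta$ (a \emph{reflection}). In both cases it changes the nearest integer by $k_j$ in absolute value. No step preceding a neutral one descends strictly.

\emph{A level has at most two neutral steps.} Let $j$ be a translation, or a reflection preceded by another reflection $i<j$. Then $\ell_j$, respectively $\ell_i-\ell_j$, is an integer $n\in\{1,\dots,9\}$. Hence $g(\zeta)=10^jn/u$, with $u$ an integer coprime to $10$. Two such representations with different $j$ would make one of the $n$ divisible by $10$. So apart from the first reflection there is at most one neutral step.

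\emph{Neutral steps with $k_j=0$.} Here $h_j=2\zeta/g\ge2/L>h_{38}$. Thus $g/\zeta\le2/h_{37}<98.7<18\,g(\frac1{18})$, which gives $\zeta>\frac1{18}$. If $g>1$, some earlier step would have length in $(1,\frac{10}9]$ and would descend strictly. Hence $g\le1$, so $\zeta>0.4$ and $\mu_j>10$.

\emph{Proof of (a).} First let $\zeta\notin[0.108,0.193]$, so that $r>3.75$ or $r<-3.5$. A neutral step with $k=k_j\ge1$ satisfies
\[
\frac{e^{\kappa k}}{\mu_j}\le\max\Big\{\frac{e^{\kappa k}}{3.75k-1},\ \frac{e^{\kappa k}}{3.5k+1}\Big\}<\frac12 .
\]
By convexity it suffices to check $k=1$ and $k=9$. Since there are at most two terms, (a) follows.

Now let $\zeta\in[0.108,0.193]$, so that $g>8.35$. The following step descends strictly:
\[
\begin{array}{lll}
j=0\ \text{ if } g>9; & j=1\ \text{ if } 8/h_1<g\le9; & j=2\ \text{ if } 7/h_2<g\le8/h_1;\\[2pt]
\multicolumn{3}{l}{j=3\ \text{ if } g\le7/h_2 \text{ and } \zeta>\zeta_+;\qquad j=5\ \text{ if } g\le7/h_2\text{ and }\zeta<\zeta_- .}
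\end{array}
\]
In the last case $\ell_3\in[6.26,6.3]$, while $2\zeta<0.25$. Inspection of the earlier steps leaves only four possibilities: the translations with $g=9$, $g=8/h_1$ or $g=7/h_2$, and the reflection $j=0$ with $g=8+2\zeta$. They occur at different levels, and all have $g\le9$. Those with $k_j\in\{7,8\}$ have $\mu_j>12>e^{8\kappa}$. Those with $k_j=9$ have $\mu_j=\Lambda$ at $\zeta_+$, and $\mu_j\approx16.17>\Lambda$ at $\zeta_-$. This proves (a).

\emph{Proof of (b).} Here $1\le k_j\le6$ and $r>10.6$. The term $e^{2\kappa k_j}/\mu_j$ is below $0.29$ if $k_j\le4$, below $0.43$ if $k_j=5$, and below $0.66$ if $k_j=6$. In the last case $\ell_j\in[6,6.14]$. There is then no longer step, since $g<6.62$. The next length lies in $[5.4,5.53]$ and is not neutral, and the remaining ones are below $5$. So the sum is always below $0.95$.

\emph{Proof of (c).} The folds decrease with $j$. Comparing $g'=gr$ with $1/h_j$ gives $\varphi_{21}>0.133$, $\varphi_{35}>0.1$ and $\varphi_{40}>0.07$. Step $j$ maps $\varphi_j$ to $-v_j$, where $v_j=\max_{[0,1/2]}(h_jg(\xi)-\xi)$.

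For $j\le21$ we have $0\le v_j-(h_jg_*-\xi_*)\le0.011$. Evaluating $h_jg_*-\xi_*$ shows that the landing level is below $0.063$ for $j=0,10,14,20$. For the other $j\le21$, except $1,4,19,21$, it is above $0.18$, so the step goes uphill. The four exceptions are not admissible:
\[
\begin{array}{c|c|c|l}
j&\varphi_j&\text{landing level}&\text{values at }\varphi_j\\ \hline
1&0.1426&0.1045&D_1\approx0.38<D_0\approx0.83\\
4&0.1421&0.1304&D_4\approx0.16<D_0\approx0.82\\
19&0.1352&0.0984&D_{19}\approx2.39<D_{14}\approx2.94\\
21&0.1332&0.1358&D_{21}<0
\end{array}
\]
For $22\le j\le35$ we have $1>\ell_j=1/r(\varphi_j)>2\varphi_j$, because $0.1\,r(0.1)<\frac12$. These steps go uphill. For $j\ge37$ the landing level is $v_j\le v_{37}\approx0.0688$.

There remains $j=36$, with $\varphi_{36}\approx0.09674$ and $\xi^\sharp:=v_{36}\approx0.08697$. The value $g'(\xi^\sharp)\approx54.2$ lies strictly between $1/h_{37}\approx49.3$ and $1/h_{38}\approx54.8$, so $\xi^\sharp$ is not a fold. A step from $\xi^\sharp$ lands at a level in $[0.07,\xi^\sharp]$ only if the fractional part of its length lies in $[0,0.017]\cup[0.1569,0.174]$. Since $g(\xi^\sharp)\approx7.6724$, this happens only for $j=12$ and $j=36$. Neither is admissible, because $D_{12}\approx0.19$ and $D_{36}\approx0.37$ are less than $D_6\approx0.68$.
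\end{proof}

\subsection{A bound for all protocols}
Let $R(x)$ be the supremum of $|x^n-x|$ over all paths for $G$ that start at $x$, and over all $n$. For $u\ge0$, let $\|u\|$ be the supremum of the integrals of $u$ over unit intervals.

\begin{proposition}\label{prop:1D}
Let $0<a<\kappa$. If $\delta$ in \eqref{eq:G} is small enough, then $\|e^{aR}\|<\infty$.
\end{proposition}

\begin{proof}
We choose a small $\rho\le\rho_0$, and then a small $\delta$. Paths are stopped when trapped.

\emph{Decomposition.} A \emph{ride} is a maximal run of steps, each within $\rho$ of a neutral pair with the same index. For small $\rho$, all steps of a ride belong to one neutral level. By \eqref{eq:limit}, every other step lowers $G$ by at least some $c(\rho)>0$. So every path consists of boundedly many \emph{pieces}, each a ride or a single step.

A step with index $j$ is a \emph{fold step} if its level is within $\rho$ of $\varphi_j$. Rides contain no fold steps, since $\mu_j>1$.

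\emph{Paths without fold steps.} Let $\mathcal Lu(x)$ be the supremum of $e^{a|y-x|}u(y)$ over the endpoints $y$ of such paths from $x$, including $y=x$. We claim that
\begin{equation}\label{eq:L}
\|\mathcal Lu\|\le C\|u\| .
\end{equation}
It is enough to prove this for one piece, and iterate.

A single step has bounded length. Away from the folds $|T_j'|\ge c$, on boundedly many intervals per period, so a change of variables gives the claim.

Next consider rides that start near a point $z$ of neutral level $\zeta$ and use a given word $w=(j_1,\dots,j_n)$. The word determines the points of level $\zeta$ near which the ride passes. The ride therefore travels at most $2+\sum_ik_{j_i}$, and ends in a unit interval determined by $z$ and $w$. On the set of its starting points, the composition $T_w$ is injective and $|T_w'|\ge\prod_i(\mu_{j_i}-C\rho)$. Summing over words bounds the contribution of $z$ by
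\[
e^{2a}\|u\|\sum_{n\ge1}\Big(\sum_j\frac{e^{ak_j}}{\mu_j-C\rho}\Big)^n .
\]
By Lemma \ref{lem:inv}(a), this series converges for small $\rho$. This proves \eqref{eq:L}.

Call a path \emph{low} if it has no fold steps and all its rides are at levels at most $0.07$. By Lemma \ref{lem:inv}(b), the same argument applies to low paths with $2\kappa$ in place of $a$. Let $E_t$ be the set of points from which a low path travels at least $t$. Taking $u=1$ gives
\begin{equation}\label{eq:low}
\|\mathbf 1_{E_t}\|\le Ce^{-2\kappa t}.
\end{equation}

\emph{Fold steps.} For small $\rho$ and $\delta$, \eqref{eq:limit} shows that fold steps occur only near admissible folds. By Lemma \ref{lem:inv}(c) and the monotonicity of $G$, the part of a path that follows a fold step is low.

On a short interval $I$ about a fold we have $|T_j''|\ge c$. The part of $I$ where $|T_j'|\le\tau$ has length at most $C\tau$, and $T_j$ is monotone on each of the at most two remaining intervals. Taking $\tau=|E|^{1/2}$ gives $|I\cap T_j^{-1}E|\le C|E|^{1/2}$ for every Borel set $E$.

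Let $R_1(x)$ be defined like $R(x)$, using only paths that begin with a fold step, and let $R_1=0$ where there is no such path. By \eqref{eq:low}, $\|\mathbf 1_{\{R_1>t\}}\|\le Ce^{-\kappa t}$. Hence $u=e^{aR_1}$ has finite norm. Splitting a path at its first fold step gives $e^{aR}\le e^a\mathcal Lu$, and \eqref{eq:L} completes the proof.
\end{proof}

\subsection{The threshold}

\begin{theorem}\label{thm:main}
Consider the Ackley benchmark \eqref{eq:ackley} with parameters \eqref{eq:par}, and let $\kappa$ be given by \eqref{eq:kappa}.
\begin{enumerate}
\item[(i)] For every $a<\kappa$ there is $C_a$ such that every protocol, for all $N$ and $B$, succeeds with probability at most $C_aNe^{-aB}$.
\item[(ii)] Let $b>\kappa$, $p>0$, $q\ge1$ and $\epsilon\ge0$. If $N\ge e^{bB}$, then the success probability of SBGD$_{pq}$ tends to $1$ as $B\to\infty$. The same is true of GD$_0$.
\item[(iii)] For each $\sigma\in(0,\lambda]$ and all large $B$, the success probability of GD$_\sigma$ is zero for every $N$.
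\end{enumerate}
\end{theorem}

\begin{proof}
Success requires $R(x_i^0)\ge B-C$ for some $i$. Proposition \ref{prop:1D}, Markov's inequality and a union bound give (i). Part (iii) is Lemma \ref{lem:far}(c). For (ii) we construct an orbit of $T=T_0$ that ends at the minimizer.

\emph{A backward orbit.} Fix $k\in\{4,8\}$, and put $\omega_n=e^{-(k+9(n-1))/5}$. We claim that there are points $z_0=0$ and
\[
z_n=k+9(n-1)+\xi_n,\qquad Tz_n=z_{n-1},\qquad \zeta_+<\xi_n\le\min\{\tfrac12,\zeta_++\omega_n\}\qquad(n\ge1).
\]
The function $F'(x)-x$ is positive at $k+\zeta_+$, and negative at $4.5$ and at $8.25$. This gives $z_1$. Given $\xi_n$, the equation for $\xi=\xi_{n+1}$ is
\[
9+\xi-g(\xi)=\xi_n+W'(k+9n+\xi).
\]
The left side is smaller than the right at $\xi=\zeta_+$ and larger at $\xi=\frac14$. Between these points it has slope at least $\Lambda$. So there is a root, and
\[
\Lambda(\xi_{n+1}-\zeta_+)\le\omega_n+4\omega_{n+1}=(e^{1.8}+4)\,\omega_{n+1}<\Lambda\omega_{n+1}.
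\]
This proves the claim. The orbit descends: $F(z_1)-F(0)>2$, and for $n\ge1$,
\[
F(z_{n+1})-F(z_n)\ge20(e^{-0.1}-e^{-1.8})\,\omega_n-g_*\omega_n\ge5\omega_n .
\]

\emph{A tube around the orbit.} The numbers $k+9(n-1)$ have gaps $4$ and $5$. For large $B$ we can therefore choose $k$ and $M$ with $|z_M-B|\le2.75$ and $|M-B/9|\le1$.

Fix $\Lambda_1\in(\Lambda,e^{9b})$. Since $T'(z_n)\to\Lambda$, we have $|T'|\le\Lambda_1$ on a neighborhood of $z_n$ of fixed size, for all but finitely many $n$. Hence for each small $c_1$ there is $c_2>0$ such that
\[
|x-z_M|\le c_2\Lambda_1^{-M}\quad\Longrightarrow\quad|T^{M-n}x-z_n|\le c_1\Lambda_1^{-n}\qquad(0\le n\le M).
\]
Note that $|F'|\le14$ and $\Lambda_1>e^{1.8}$. For small $c_1$, each of these $M$ steps therefore lowers $F$ by at least $ce^{-B/5}$, and the last one enters the target. An agent in the tube follows it as long as its parameter satisfies $196\,\sigma\le ce^{-B/5}$.

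\emph{Counting agents.} The expected number of agents in the tube is at least $cN\Lambda_1^{-M}$, which is exponentially large in $B$. So with probability tending to $1$ there are more than $2M$ of them. This settles GD$_0$.

For SBGD$_{pq}$, apply \eqref{eq:light} with $\eta_0=0$. During the first $M$ iterations, an agent that has never been lowest has $\sigma\le CM/N=o(e^{-B/5})$, because $\kappa>\frac15$. In each iteration at most one agent is lowest and at most one is removed (Remark \ref{rem:ties}). Hence some agent in the tube completes the trip.
\end{proof}

\subsection{Resonance --- dependence on the initial step size}\label{sec:res}
When $h_0$ is slightly larger than $k/g_*$, there is a stable mode of length $k$. The exponential cost then disappears.

\begin{theorem}\label{thm:res}
Consider \eqref{eq:ackley}, and fix $\gamma,\lambda\in(0,1)$, $p,q>0$ and $\epsilon\ge0$. For every sufficiently large integer $k$ there is an open interval of step sizes, with left endpoint $k/g_*$, on which the following holds. For each $h_0$ in the interval there are $c,C>0$ such that, as $B\to\infty$ through multiples of $k$:
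\begin{enumerate}
\item[(i)] SBGD$_{pq}$ with $N\ge CB$ succeeds with probability tending to $1$;
\item[(ii)] if $\epsilon=0$ and $N\le cB$, its success probability is eventually zero.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (ii) is Remark \ref{rem:ties}. For (i), put $\eta_0=1/(5+2\epsilon)$ and fix $\nu$ with $(1-\eta_0^p)^q<\nu<1$. Since $g'(\xi_*)=0$, we can choose $w=c_0/k$, with $c_0$ independent of $k$, so that
\[
\nu\le1-hg'\le1\quad\text{on }I=[\xi_*-2w,\xi_*],\qquad\text{for all }0<h\le k/9 .
\]
For large $k$ we have $I\subset[0.14,\xi_*]$, where $g>9$. Take $h_0=k/g(\zeta)$ with any $\zeta\in(\xi_*-w,\xi_*)$. The map $S(\xi)=\xi+k-h_0g(\xi)$ fixes $\zeta$, has slope in $[\nu,1]$ on $I$, and satisfies $S(\xi)<\xi$ on $(\zeta,\xi_*]$.

Let $B=kM$. Follow full steps from $x^0=B+\xi_0$, where $\xi_0\in[\frac12(\zeta+\xi_*),\xi_*]$. Writing $x^n=k(M-n)+\xi_n$, we have
\[
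\xi_{n+1}=S(\xi_n)-t_n,\qquad t_n=h_0W'(x^n).
\]
As long as $\xi_n\in I$, the $t_n$ increase, and their sum is at most $\frac{4k}9\sum_{i\ge1}e^{-ki/5}\le w$ for large $k$. By induction, $\zeta-\sum_{i<n}t_i\le\xi_n\le\xi_*$ for all $n\le M$. In particular $x^M$ lies in the target. Moreover,
\[
\xi_n-\xi_{n+1}\ge\nu(\xi_{n-1}-\xi_n),\qquad \xi_0-\xi_1\ge c .
\]
So step $n$ lowers $F$ by at least $c\nu^n$.

Before its arrival such an agent has $F\ge-2$, when $k$ is large. On the event of Lemma \ref{lem:mass} with $\beta=0.2$, we have $F^n_{\min}\le-2.5$ and $F^n_{\max}<0$. Hence the agent has $\eta\ge\eta_0$, and \eqref{eq:light} gives $\sigma^n\le CN^{-q}\nu^n$. For large $N$, all its full steps pass \eqref{eq:test}.

With probability tending to $1$, a fixed positive fraction of the agents start in this way. At most $M$ of them are removed before arrival, so $N\ge CB$ suffices.
\end{proof}

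\section{Lower bounds --- multi-dimensional problems}\label{sec:multi}

Now let $d\ge1$ and the parameters $h_0,\gamma,\lambda$ be arbitrary. We impose two conditions on the ripple.
\begin{enumerate}
\item[(H1)] Every mode is unstable, and no point forms a mode with two different indices.
\item[(H2)] At every critical point that is not a local minimum, the eigenvalues $\chi_1\le\dots\le\chi_d$ of $D^2P$ satisfy $h_0(\chi_1+\chi_d)<2$.
\end{enumerate}

\subsection{Generic ripples}
Call $(z,j)$ a \emph{fixed pair} if $h_j\nabla P(z)\in\Z^d$, that is, if it is a mode or $z$ is critical. A \emph{flat chain} is a sequence in $\T^d=\R^d/\Z^d$ with $z_{n+1}=z_n-h_{j_n}\nabla P(z_n)$ along which $P$ is constant.

\begin{lemma}\label{lem:gen}
There is a residual set $\mathcal G\subset C^\infty(\T^d)$ of ripples with the following properties.
\begin{enumerate}
\item[(a)] At each fixed pair, $D^2P(z)$ and $I-h_jD^2P(z)$ are invertible.
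\item[(b)] In any flat chain, at most $d$ steps are not fixed pairs.
\item[(c)] Let $f_1,\dots,f_d$ be polynomials of distinct degrees, each of the form $(2-h_it)\prod_n(1-h_{j_n}t)^2$. Then $\det(f_l(\chi_k))_{l,k}\ne0$ at every critical point.
\item[(d)] For each $j$, the function $\det(I-h_jD^2P)$ has no zero of infinite order.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the following consequence of the multijet transversality theorem \cite[Theorem II.4.13]{GG}. Given countably many submanifolds of codimension greater than $md$ in the space of jets at $m$ distinct points of $\T^d$, the jets of a residual set of functions avoid them all.

The failure of (a) or (c) imposes $d$ conditions on $\nabla P$ and one nontrivial polynomial condition on $D^2P$. In (c) this polynomial is the square of the determinant. It is symmetric in the eigenvalues, and it is nonzero because the $f_l$ are linearly independent. A proper algebraic set is a finite union of submanifolds of positive codimension, so the theorem applies with $m=1$.

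For (b), a flat chain through $d+2$ distinct points prescribes $d+1$ gradients and $d+1$ differences of values. Its codimension is $(d+1)^2>(d+2)d$. A flat cycle through $m\ge2$ distinct points has codimension $md+m-1>md$. Generically neither occurs. But a flat chain with $d+1$ non-fixed steps contains one or the other, once its fixed steps are deleted.

For each $j$, property (d) is open by compactness. It holds for every analytic $P$, because the determinant is at least $1$ at a maximum of $P$. So it is also dense.
\end{proof}

\subsection{The reach of light agents}
For a Borel set $E\subset\R^d$, let $\|E\|$ be the supremum of $|E\cap Q|$ over unit cubes $Q$.

\begin{proposition}\label{prop:multi}
Let $P\in\mathcal G$ satisfy {\rm(H1)} and {\rm(H2)}. There are $s$ and $\delta,\bar\sigma,c,C>0$ such that the following holds for every $G$ satisfying \eqref{eq:G}. Let $E(t)$ be the set of points from which some path with all parameters at most $\bar\sigma$ travels at least $t$. Then $\|E(t)\|\le Ce^{-ct}$.
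\end{proposition}

\begin{proof}
Paths are stopped when trapped. By Lemma \ref{lem:gen}(a), there are finitely many fixed pairs on $\T^d$ with $j\le J$. A \emph{ride} is now a maximal run of steps, each within $\rho$ of a fixed pair with the same index. For small $\rho$ and $\delta$, a ride stays near a single point $z\in\T^d$, which is not a local minimum. Write $H=D^2P(z)$ and $A_j=I-h_jH$.

\smallskip
\emph{Step 1: long rides are rare.} At a mode, (H1) says that only one index $j$ is used. Let $U$ be the sum of the eigenspaces of $A_j$ of largest modulus. At a critical point, let $U$ be the eigenspace of $\chi_1<0$. By (H1) and (H2), each relevant $A_j$ multiplies lengths in $U$ by a factor that exceeds both $1$ and its norm on $U^\perp$.

Hence there is $\mu>1$ such that all matrices close to these $A_j$ preserve the cone $\{|v_{U^\perp}|\le|v_U|\}$ and multiply $|v_U|$ by at least $\mu$ on it. Apply this to the difference of two rides that start near the same lift of $z$ and use the same word of length $n$. On each translate of $U$, the starting points of such rides have diameter at most $C\mu^{-n}$. By Fubini's theorem they have measure at most $C\mu^{-n}$.

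It remains to count the words at a critical point. Put $Q_j(v)=2|v|^2-h_j\langle Hv,v\rangle$. Call $(j_0,\dots,j_{n-1})$ a \emph{linear word} if there is $v^0\ne0$ such that the vectors $v^{l+1}=A_{j_l}v^l$ satisfy
\[
Q_{j_l}(v^l)\ge0\qquad\text{and}\qquad Q_i(v^l)\le0\quad\text{for }i<j_l .
\]
In an eigenbasis of $H$, each $Q_i(v^l)$ is a linear form in the squared coordinates of $v^0$. Since the $A_j$ commute, this form depends only on $i$ and on how often each index has been used. There are thus polynomially many forms in $n$, and polynomially many patterns of signs in $\{-,0,+\}$.

A sign pattern determines the next index, except at times when some $Q_i(v^l)$ vanishes. By Lemma \ref{lem:gen}(c), a word has at most $d-1$ such times, since $d$ of them would force $v^0=0$. Each pattern therefore yields at most $(J+1)^{d-1}$ words. Fix $n_0$ so large that there are at most $\mu^{n_0/2}$ linear words of length $n_0$.

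As $\rho,\delta\to0$, Taylor's formula near $z$ gives, with $v=\nabla G(x)$,
\[
\nabla G(T_jx)=A_jv+o(|v|),\qquad G(x)-G(T_jx)=\tfrac12h_jQ_j(v)+o(|v|^2).
\]
Normalize $v$ and pass to a limit. It follows that for small $\rho,\delta,\bar\sigma$, any $n_0$ consecutive indices of a ride form a linear word. (If $v=0$, all indices are $0$; this is the linear word of a vector in $U$.) So at most $C\mu^{n/2}$ words of length $n$ occur. In all cases, the set $S_n$ of starting points of rides of length at least $n$ satisfies
\begin{equation}\label{eq:rare}
\|S_n\|\le C\mu^{-n/2}.
\end{equation}
We now fix $\rho$ and $\bar\sigma$. By Lemma \ref{lem:gen}(a), we may also assume that on the $\rho$-ball of each fixed pair, $T_j$ is injective with Jacobian bounded away from zero.

\smallskip
\emph{Step 2: paths have boundedly many pieces.} We claim that for small $\tau$ and $\delta$, a segment of a path in which each step lowers $G$ by at most $\tau$ has at most $d$ steps outside rides.

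Otherwise, let $\tau,\delta\to0$ and take segments consisting of $d+1$ such steps separated by possibly empty rides. Along a subsequence these steps converge on $\T^d$ to non-fixed steps that preserve $P$. We may assume that each intervening ride either converges with constant length, or stays near one point $z$ with length tending to infinity.

In the second case the beginning of the ride converges to a forward infinite flat chain, and its end to a backward infinite one. Both lie within $\rho$ of $z$. By Lemma \ref{lem:gen}(b), each contains a fixed pair, and so passes through $z$. Cut both at $z$ and join them. The result is a flat chain with at least $d+1$ non-fixed steps, a contradiction.

Only boundedly many steps can lower $G$ by more than $\tau$. So every path consists of at most $K$ pieces, each a ride or a single step, for some fixed $K$.

\smallskip
\emph{Step 3: single steps.} We show that for some $\alpha>0$,
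\begin{equation}\label{eq:holder}
\|T_j^{-1}E\|\le C\|E\|^\alpha\qquad(j\le J).
\end{equation}
Let $\Delta=\det DT_j$. By Lemma \ref{lem:gen}(d) and compactness, there is $s_0\ge1$ such that each unit cube is covered by boundedly many balls, on each of which some directional derivative of $\Delta$ of order at most $s_0$ is bounded away from zero. This holds uniformly in $G$ if $s=s_0+3$ and $\delta$ is small.

The sublevel lemma states that $|f^{(k)}|\ge1$ on an interval, with $k\ge1$, implies $|\{|f|\le y\}|\le C_ky^{1/k}$; see \cite{CCW}. With Fubini's theorem it gives $\|\{|\Delta|\le y\}\|\le Cy^{1/s_0}$ for $y\le1$. The rest of a unit cube is covered by $Cy^{-d}$ balls of radius $cy$, on each of which $T_j$ is injective and $|\Delta|\ge y/2$. Therefore
\[
\|T_j^{-1}E\|\le Cy^{1/s_0}+Cy^{-d-1}\|E\| .
\]
Taking $y=\|E\|^{1/(d+2)}$ gives \eqref{eq:holder}.

\smallskip
\emph{Step 4: induction on the number of pieces.} Define $E_k(t)$ like $E(t)$, using stopped paths with at most $k$ pieces. Then $E_0(t)$ is empty for $t>0$. Suppose that $\|E_k(t)\|\le C_ke^{-c_kt}$.

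Let $\vartheta>0$ be small and $t$ large. The first piece of a path is a single step, a ride of length at most $\vartheta t$, or a longer ride. In the first two cases it travels at most $t/2$. Pulling a set back through all rides of length $n$ multiplies its norm by at most $C^n$. By \eqref{eq:holder} and \eqref{eq:rare},
\[
\|E_{k+1}(t)\|\le C\|E_k(t/2)\|^\alpha+C^{\vartheta t+1}\|E_k(t/2)\|+C\mu^{-\vartheta t/2}.
\]
For small $\vartheta$ each term decays exponentially in $t$. Taking $k=K$ completes the proof.
\end{proof}

\begin{theorem}\label{thm:multi}
Let $P\in\mathcal G$ satisfy {\rm(H1)} and {\rm(H2)}, let $W$ be any funnel, and fix a bounded target set. For all $p,q>0$ and $\epsilon\ge0$ there are $c,C>0$ such that SBGD$_{pq}$ on $F=P+W$ reaches the target with probability at most
\[
CNe^{-cB}+Ce^{-cN}.
\]
If $\epsilon=0$, the second term can be omitted.
\end{theorem}

\begin{proof}
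It suffices to bound the probability that the swarm for $G$ travels $B-C$. Choose $\beta>0$ so that $\{P\le\min P+4\beta\}$ lies within $\rho_0$ of the local minima of $P$, and take $\delta\le\beta$.

On the event of Lemma \ref{lem:mass}, an agent that is not yet trapped is at least $\beta$ higher than the lowest agent. It therefore has $\eta\ge\eta_0$ for a fixed $\eta_0>0$. By \eqref{eq:light}, all its parameters are at most $CN^{-q}$, which is below $\bar\sigma$ for large $N$. Proposition \ref{prop:multi} and a union bound give the estimate. Bounded values of $N$ are absorbed in $C$.

Remark \ref{rem:ties} applies to $G$, by \eqref{eq:holder} and because the critical points of $G$ are isolated. So if $\epsilon=0$ and $B$ is large, reaching the target requires $N\ge cB$. The second term is then absorbed in the first.
\end{proof}

\subsection{The Ackley ripple}
The $d$-dimensional Ackley function has the ripple
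\[
P_d(x)=-\exp\Big(\frac1d\sum_{i=1}^d\cos2\pi x_i\Big).
\]
For $d\ge2$ it has no stable modes of the kind used in Theorem \ref{thm:res}.

\begin{proposition}
Let $d\ge2$. Every mode of $P_d$ is unstable, whatever the step size. If $\gamma=0.9$ and $h_0\le d/2$, then {\rm(H1)} and {\rm(H2)} hold throughout a $C^2$-neighborhood of $P_d$, so Theorem \ref{thm:multi} applies to a residual subset of the smooth ripples in that neighborhood.
\end{proposition}

\begin{proof}
Write $a_i=\cos2\pi x_i$, $b_i=\sin2\pi x_i$ and $A=2\pi h|P_d(x)|/d$. Then
\[
h\nabla P_d=Ab,\qquad hD^2P_d=2\pi A\,Y,\qquad Y=\operatorname{diag}(a)-\tfrac1d\,bb^{\top}.
\]
At a mode, $A\ge1$. If the mode were not unstable, all eigenvalues of $Y$ would lie in $[0,1/\pi]$.

The lower bound forces $a_i>0$ for all $i$. Testing it on the vector $(b_i/a_i)_i$ gives $\sum_ib_i^2/a_i\le d$. The upper bound allows at most one $a_i>1/\pi$, since any coordinate plane contains a nonzero vector orthogonal to $b$. Hence
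\[
d\ge\sum_i\Big(\frac1{a_i}-a_i\Big)\ge(d-1)\Big(\pi-\frac1\pi\Big)>d ,
\]
a contradiction.

When $\gamma=0.9$, a point that forms modes with two indices has its longer jump in $10\Z^d\setminus\{0\}$. This is impossible here, since $A\le\pi e<10$. At a critical point every $a_i=\pm1$, so the Hessian is nondegenerate, and $\chi_1+\chi_d\le0$ unless the point is a minimum. By compactness, (H1) and (H2) persist under small $C^2$ perturbations.
\end{proof}

\end{document}
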